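# Minimal Volatility Fluctuations behind Multivariate Amplitude Distributions with Non-Integer Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Guhr–Schell distributions for $K$ amplitudes arise from averages over random covariance matrices with $N$ degrees of freedom. Fits to data return non-integer values $N<K-1$, for which no Wishart ensemble exists. We ask whether such a distribution can be produced by fluctuating correlations at constant overall volatility. For the Markovian distributions derived from the Gaussian ensemble, we minimize the variance of the volatility over all ensembles that reproduce them. If $K\gg(N+1)^2$, then $N^2$ times this minimum approaches $\frac23\theta(1-\theta)$, where $\theta$ is the fractional part of $N$. A Wishart ensemble with one Beta weighted column attains this value, and at fixed $N$ all asymptotically optimal ensembles have the same limiting spectrum. The scale $N^2$ is sharp: for $N\to\infty$ at fixed $\theta$, the scaled minimum tends to zero if $N\ll K\le\gamma N^2$ with $\gamma<27/4$. For the algebraic ensemble with finite mean, we determine the smallest possible divergence of the moments of the volatility.

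*Keywords*: non-stationarity, multivariate amplitude distributions, Wishart ensemble, Gindikin set, random matrix theory

## 1. Introduction

In many complex systems, from brains to stock markets, the covariances measured in one epoch differ from those measured in the next. Data pooled over many epochs then have heavier tails than the data of a single one. Two mechanisms can contribute. The pattern of the correlations may change, and so may the overall level of the variances, which we call the volatility.

Schmitt, Chetalova, Schäfer and Guhr [1] modeled the $K\times K$ epoch matrices by Wishart matrices $XX^\dagger/N$. Guhr and Schell [2] added non-Markovian effects and algebraic distributions, see also Ref. [3]. They obtained four families of amplitude distributions and proposed $N$ as a measure for the fluctuations of the correlations.

In the model, $N$ is the number of columns of $X$. The final Markovian formulae make sense for real $N$, and fits for $K=479$ stocks give values such as $2.852$ and $5.926$ [4]. By Gindikin's theorem [5], however, a $K\times K$ Wishart distribution exists only if $N$ is an integer or $N>K-1$. Meudt et al. [6] noticed that the ensemble requires integer $N$ while the amplitude distribution does not, and treated this as a matter of interpretation.

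Some ensemble always exists, because a $\chi^2$ distributed multiple of a fixed matrix gives the same amplitude distribution [1]. In that ensemble the correlations do not move at all. This leads to our question: *can a non-integer $N$ be due to the correlations alone, and if not, how much must the volatility fluctuate?*

We have three goals. The first is to answer this question for the Markovian Gaussian–Gaussian and Algebraic–Gaussian distributions. Let $v$ be the volatility, normalized to mean one, and let $\theta$ be the fractional part of $N$. We prove

$$
\inf\, N^2\operatorname{var}v=\frac23\,\theta(1-\theta)+o(1)\qquad\text{as}\quad \frac{K}{(N+1)^2}\to\infty , \tag{1}
$$

where the infimum is over all ensembles with the given amplitude distribution. No invariance or parametric form is assumed. We also identify the limiting spectrum of the optimal ensembles at fixed $N$. The second goal is to show that the scale $N^2$ in Eq. (1) cannot be lowered. The third is to find out how much of the power tail produced by the algebraic ensemble must be carried by the volatility.

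It has been known since Mitra [7] that $\chi^2$ distributed quadratic forms do not characterize the Wishart distribution. Gindikin's theorem needs the full matrix Laplace transform, and thus says nothing about the much larger class considered here. Equation (1) shows that the integers are singled out in this class as well, and gives the exact cost of leaving them. Its form recalls Yamada's bound $\theta(1-\theta)$ for the variance of an integer valued variable [8], but the volatility is not integer valued and the constant is different. To our knowledge, this variational problem has not been studied before.

Section 2 poses the problem, and Sec. 3 collects the methods. We derive the results in Sec. 4, give two formulae for data in Sec. 5 and conclude in Sec. 6. An asymptotic estimate is proved in the Appendix.

## 2. Posing the Problem and Choosing a Candidate

We characterize the admissible ensembles in Sec. 2.1, set up the variational problem in Sec. 2.2 and introduce a candidate for its solution in Sec. 2.3.

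### 2.1. Amplitude Distributions and Compatible Ensembles

The dagger denotes the transpose, angular brackets denote averages, and $\sim$ means equality in distribution. Standard Gaussian vectors are written $g$ or $g'$. Separately introduced random variables are independent.

An *ensemble* is any probability law of a real symmetric, positive semidefinite $K\times K$ matrix $\Sigma_{\rm ep}$. Within an epoch, the amplitudes are

$$
r=\sqrt{\xi}\;\Sigma_{\rm ep}^{1/2}g ,
$$

with $\xi=1$ in the Gaussian case $Y=G$ and $\xi=m/\chi^2_{2l-K}$ in the algebraic case $Y=A$.

The characteristic functions in Ref. [2] show that the four distributions $\langle p\rangle_{YY'}(r|C,D)$ are the laws of $\sqrt{\xi V}\,C^{1/2}g$, where

$$
V=\frac{g'^\dagger Dg'}{N}\quad (Y'=G),\qquad\quad V=\frac MN\,\frac{g'^\dagger Dg'}{\chi^2_\nu}\quad(Y'=A). \tag{2}
$$

Here $C$ and $D$ are positive definite of dimensions $K$ and $N$, the numbers $l,m,L,M$ are shape parameters, and $\nu=2L-K-N+1$. In the Markovian case $D=\mathbb 1_N$, the numerator is $\chi^2_N$, which defines the distributions for real $N>0$.

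We call an ensemble *compatible* if it yields $\langle p\rangle_{YY'}$ when combined with the epoch distribution $Y$. In terms of $S=C^{-1/2}\Sigma_{\rm ep}C^{-1/2}$, this holds if and only if

$$
e^\dagger Se\sim V\qquad\text{for every unit vector } e. \tag{3}
$$

Indeed, the law of $r$ is determined by its symmetric one-dimensional projections, and $(e^\dagger C^{-1/2}r)^2\sim\xi\chi_1^2\,e^\dagger Se$. The Mellin transform of $\xi\chi_1^2$ consists of Gamma functions and has no zeros on the imaginary axis, so this factor can be cancelled.

Hence the choice of $Y$ plays no role. Except in Sec. 4.4, we take $Y'=G$ and $V=\chi^2_N/N$.

### 2.2. Volatility versus Correlations

For a fixed positive semidefinite weight matrix $W$ with $\operatorname{tr}W=1$, we define the volatility and an effective dimension by

$$
v=\operatorname{tr}WS,\qquad K_W=1/\|W\| ,
$$

where $\|W\|$ is the largest eigenvalue. Equation (3) gives $\langle v\rangle=1$. Our *standard choice* is $W=\mathbb 1_K/K$, with $K_W=K$. The choice $W=C/\operatorname{tr}C$ gives $v=\operatorname{tr}\Sigma_{\rm ep}/\operatorname{tr}C$, which is constant if the epoch matrices have unit diagonal.

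Let $u$ be uniform on the unit sphere. For the standard choice, conditioning $u^\dagger Su\sim V$ on $S$ gives the sum rule

$$
\frac2N=\operatorname{var}v+\frac{2}{K(K+2)}\big\langle\operatorname{tr}(S-v\mathbb 1_K)^2\big\rangle . \tag{4}
$$

The last term measures the changes in the pattern of the covariances, and the amplitudes fix the sum of the two terms. The compatible ensemble $S=V\mathbb 1_K$ puts everything into the first. We study the opposite extreme,

$$
\Delta_W(N)=\inf\, N^2\operatorname{var}v ,
$$

with the infimum over all compatible ensembles. For the standard choice we write $\Delta(N,K)$. By mixing ensembles, every value in $(\Delta(N,K),2N]$ is then attained.

### 2.3. A Wishart Ensemble with One Beta Weighted Column

We write

$$
N=n+\theta,\qquad n=\lfloor N\rfloor,\qquad R=n+1 ,
$$

and use the classical relation

$$
\operatorname{Beta}\big(\tfrac j2,\tfrac{j'-j}2\big)\,\chi^2_{j'}\sim\chi^2_j,\qquad 0<j<j' . \tag{5}
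$$

Let $b\sim\operatorname{Beta}(\theta/2,(1-\theta)/2)$, with $b=0$ if $\theta=0$. With a standard Gaussian $K\times R$ matrix $X_0$, put

$$
S=\frac1N\,X_0\operatorname{diag}(1,\dots,1,b)\,X_0^\dagger . \tag{6}
$$

This is the doubly correlated Wishart ensemble with one random eigenvalue in $D$. It is compatible, since $Ne^\dagger Se\sim\chi_n^2+b\chi_1^2\sim\chi^2_N$. From $\langle b\rangle=\theta$ and $\langle b^2\rangle=\theta(\theta+2)/3$ we obtain

$$
N^2\operatorname{var}v=\frac23\theta(1-\theta)+2\big(n+\langle b^2\rangle\big)\operatorname{tr}W^2\le\frac23\theta(1-\theta)+\frac{2N}{K_W}. \tag{7}
$$

The main task is to show that no ensemble does substantially better.

## 3. Methods

In Sec. 3.1, we reduce the problem to a bound on a quadratic function of the eigenvalues. We control these eigenvalues by an exponential inequality, which is derived in Sec. 3.2 and applied in Sec. 3.3. Throughout, the ensemble is an arbitrary compatible one.

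### 3.1. Reduction to a Quadratic Function

Let $a_1\ge a_2\ge\dots\ge0$ be the eigenvalues of $A=NW^{1/2}SW^{1/2}$, and let $\mu=\operatorname{tr}A=Nv$. We put

$$
Q=g^\dagger Ag,\qquad G=g^\dagger Wg .
$$

By Eq. (3), $Q/G\sim\chi_N^2$ conditionally on $g$. Hence $Q/G$ is independent of $G$, and computing $\langle Q^2\rangle$ in two ways gives

$$
\langle\mu^2\rangle+2\langle\operatorname{tr}A^2\rangle=N(N+2)\,(1+2\operatorname{tr}W^2). \tag{8}
$$

In particular, $\langle\operatorname{tr}A^2\rangle\ge N-\frac12\operatorname{var}\mu$. We introduce

$$
F=(\mu-n)^2+n-\operatorname{tr}A^2 .
$$

Since $\langle(\mu-n)^2\rangle=\operatorname{var}\mu+\theta^2$, it follows that

$$
\operatorname{var}\mu\ge\frac23\theta(1-\theta)+\frac23\langle F\rangle . \tag{9}
$$

It remains to bound the negative part of $F$. This requires control of the eigenvalues that exceed one.

### 3.2. An Exponential Inequality

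We set

$$
\delta=\frac{4R}{\sqrt{K_W}},\qquad \Lambda=\ln\frac1\delta,\qquad B=\frac{2R}\delta ,
$$

and assume $\delta\le1/40$. We combine the Gibbs variational inequality with a Gaussian change of measure, a device familiar from rank-one spherical integrals [9].

Fix $S$. Let $T$ have the same eigenvectors as $A$, with eigenvalues $t_i\ge1$ that may depend on the $a_i$. We require $t_i=1$ for $i>R$ and $\sum_i(t_i-1)\le B-1$. Let $\langle\cdot\rangle_T$ be the average over a centered Gaussian $g$ with covariance $T$. From $1/G\ge2-G$ and Wick's theorem,

$$
\langle Q/G\rangle_T\ge(2-\operatorname{tr}WT)\operatorname{tr}AT-2\operatorname{tr}ATWT\ge\Big(1-\frac{3B}{K_W}\Big)\operatorname{tr}AT .
$$

The last step uses $\operatorname{tr}WT\le1+B/K_W$ and $\operatorname{tr}ATWT\le(B/K_W)\operatorname{tr}AT$.

We have $3B/K_W\le\zeta$ with $\zeta=\delta/(2R)$. Put $z=(1-\delta)/(1-\zeta)$. The relative entropy of the new Gaussian with respect to the standard one is $\frac12\sum_i(t_i-1-\ln t_i)$, so Jensen's inequality yields

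$$
\big\langle e^{zQ/(2G)}\,\big|\,S\big\rangle\ge\exp\Big(\frac12\sum_i\big[1+\ln t_i-t_i\big(1-(1-\delta)a_i\big)\big]\Big).
$$

Terms with $t_i=1$ are non-negative and may be dropped. The ensemble average of the left hand side is $(1-z)^{-N/2}\le(\delta-\zeta)^{-R/2}$. As $(1-\frac1{2R})^R\ge\frac12$, we arrive at

$$
\Big\langle\exp\Big(\frac12\sum_{i\le R}\big[1+\ln t_i-t_i\big(1-(1-\delta)a_i\big)\big]\Big)\Big\rangle\le\sqrt2\,\delta^{-R/2}. \tag{10}
$$

### 3.3. Two Bounds on the Eigenvalues

First, we choose $t_1=B$ and all other $t_i=1$. With $R=B\delta/2$, Eq. (10) gives

$$
\Big\langle\exp\Big(\frac B2\Big[(1-\delta)a_1-1-\frac{\delta\Lambda}2\Big]\Big)\Big\rangle\le1 . \tag{11}
$$

For $a_1>4/3$, the square bracket exceeds $(a_1+1)/10$. Since $B\ge80$, we have $a_1^2\le e^{Ba_1/20}$, and therefore

$$
R\,\big\langle a_1^2\,\mathbf 1_{a_1>4/3}\big\rangle\le Re^{-B/20}\le10\,\delta . \tag{12}
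$$

Second, we define for $i\le R$

$$
x_i=1-a_i,\qquad d=\frac{\delta}{1-\delta},\qquad y_i=1+\frac{x_i}d=\frac{1-(1-\delta)a_i}{\delta}\le\frac1\delta ,
$$

and choose $t_i=1/(\delta\max(y_i,\frac12))$. This is admissible because $1\le t_i\le2/\delta$. The $i$-th bracket in Eq. (10) becomes $\Lambda-\ell(y_i)$, where

$$
\ell(y)=\begin{cases}\ln y, & y\ge\frac12,\\ 2y-1-\ln2, & y<\frac12 .\end{cases}
$$

Thus $\langle\exp(-\frac12\sum_i\ell(y_i))\rangle\le\sqrt2$. Writing $s_+=\max(s,0)$ and using $s_+\le e^{s/2}$, we find

$$
\eta=d\Big(-\sum_{i\le R}\ell(y_i)\Big)_+,\qquad\langle\eta\rangle\le2\delta . \tag{13}
$$

We also need two properties of $\kappa(y)=y-1-\ell(y)$. For $y\le1/\delta$,

$$
0\le\kappa\le|y-1|,\qquad (y-1)^2\le\kappa^2+2(1+\Lambda)\kappa .
$$

They are checked on three intervals.

- For $y\ge1$, we have $y-1=\kappa+\ell$ with $0\le\ell\le\Lambda$ and $\kappa=e^\ell-1-\ell\ge\ell^2/2$.
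- For $\frac12\le y\le1$, we have $(1-y)^2/2\le\kappa\le1-y$.
- For $y<\frac12$, we have $1-y=\kappa+(1-\ln2)$ and $\kappa>\ln2-\frac12$, whence $(1-y)^2\le\kappa^2+2\kappa$.

Consequently, the numbers $k_i=d\,\kappa(y_i)=x_i-d\,\ell(y_i)$ satisfy

$$
0\le k_i\le|x_i|,\qquad x_i^2\le k_i^2+\lambda k_i,\qquad\sum_{i\le R}x_i\ge\sum_{i\le R}k_i-\eta , \tag{14}
$$

where $\lambda=2d(1+\Lambda)\le1/3$.

## 4. Derivations and Results

We determine the minimal variance in Sec. 4.1 and the optimal spectrum in Sec. 4.2. The transition at $K$ of order $N^2$ is the subject of Sec. 4.3. We turn to the algebraic ensemble in Sec. 4.4.

### 4.1. The Minimal Variance

Let $x=\sum_{i\le R}x_i$, $s=\sum_{i>R}a_i$ and $\beta=2-a_R$. Then $\mu-n=1-x+s$ and $\sum_{i>R}a_i^2\le a_Rs$, so that

$$
F=(x-s)^2+2s-\sum_{i\le R}x_i^2-\sum_{i>R}a_i^2\ \ge\ (x-s)^2+\beta s-\sum_{i\le R}x_i^2 . \tag{15}
$$

Suppose first that $a_1\le4/3$. Then $2/3\le\beta\le2$, and all $|x_i|\le\beta/2$. Indeed, $2x_i\le1+x_R=\beta$ if $x_i\ge0$, and $2|x_i|\le2/3$ otherwise. With $P=\sum_ik_i$, Eq. (14) gives

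$$
\sum_{i\le R}x_i^2\le\min(P^2,\beta P/2)+\lambda P .
$$

The minimum of $(x-s)^2+\beta s$ over $s\ge0$ is

$$
\psi(x)=\begin{cases}x^2,&x\le\beta/2,\\ \beta x-\beta^2/4,&x\ge\beta/2 .\end{cases}
$$

On the positive axis, $\psi$ increases with slope at most two. Since $x\ge P-\eta$, we have $\psi(x)\ge\psi(x_+)\ge\psi(P)-2\eta$. Inserting both estimates into Eq. (15) and using $\lambda\le\beta/2\le1$, we find

$$
F\ge\frac\beta2\Big(P-\frac\beta2\Big)_+-\lambda P-2\eta\ge-\lambda-2\eta .
$$

If instead $a_1>4/3$, then $\operatorname{tr}A^2\le a_1\mu$ gives

$$
F\ge(\mu-n)^2-a_1(\mu-n)-a_1n\ge-\frac{a_1^2}4-a_1n\ge-Ra_1^2 .
$$

Equations (12) and (13) now yield

$$
\langle(-F)_+\rangle\le\lambda+14\,\delta\le7\,\delta\Lambda , \tag{16}
$$

where we used $\Lambda\ge\ln40$. Together with Eqs. (7) and (9), this proves the main result.

**Result 1.** *Let $V=\chi^2_N/N$ with $N=n+\theta>0$, and suppose that $\delta=4(n+1)/\sqrt{K_W}\le1/40$. Then*

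$$
\frac23\theta(1-\theta)-5\,\delta\ln\frac1\delta\ \le\ \Delta_W(N)\ \le\ \frac23\theta(1-\theta)+\frac{2N}{K_W}. \tag{17}
$$

*In particular, at fixed $N$ and for $K_W\to\infty$, the variance of the volatility can be made to vanish if and only if $N$ is an integer.*

For $0<N\le1$, the minimum can be found in every dimension. We have $\operatorname{tr}A^2\le\mu^2$, with equality for the rank-one ensemble (6). Equation (8) thus gives

$$
\Delta_W(N)=\frac23N(1-N)+\frac23N(N+2)\operatorname{tr}W^2 . \tag{18}
$$

### 4.2. The Spectrum of the Optimal Ensembles

Fix $N$, and consider a sequence of compatible ensembles with $K_W\to\infty$ and $N^2\operatorname{var}v\to\frac23\theta(1-\theta)$. Equations (9) and (16) imply $\langle|F|\rangle\to0$. Equation (11) shows that $(a_1-1)_+\to0$ in probability.

Since $\langle\mu\rangle=N$, the laws of $(x_1,\dots,x_R,s)$ are tight. In every limit law, $0\le x_1\le\dots\le x_R\le1$, and Eq. (15) gives almost surely

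$$
\psi(x)\le(x-s)^2+\beta s\le\sum_{i\le R}x_i^2\le\min(x^2,\beta x/2).
$$

This excludes $x>\beta/2$, where $\psi(x)>\beta x/2$. For $x\le\beta/2$, it implies $s^2+s(\beta-2x)\le0$, hence $s=0$ and $\sum_ix_i^2=x^2$. Only $x_R$ can therefore differ from zero, and $a_1=\dots=a_n=1$.

It remains to find the law of $a_R$. As $\operatorname{var}G\le2/K_W\to0$, the variable $Q\sim\sum_ia_ig_i^2$ converges in law to $\chi^2_N$. Its terms with $i>R$ have conditional mean $s$ and drop out. In the limit, we thus have $\chi_n^2+a_R\chi_1^2\sim\chi_N^2$. Dividing Laplace transforms gives $a_R\chi_1^2\sim\chi^2_\theta$, with $\chi_0^2=0$. By Eq. (5), the bounded variable $a_R$ has the moments of $b$, and hence its law.

**Result 2.** *At fixed $N$, along every sequence of compatible ensembles with $K_W\to\infty$ and $N^2\operatorname{var}v\to\frac23\theta(1-\theta)$,*

$$
\Big(a_1,\dots,a_n,\ a_{n+1},\ \sum_{i>n+1}a_i\Big)\longrightarrow(1,\dots,1,\ b,\ 0) \tag{19}
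$$

*in law, with $b$ as in Sec. 2.3. In particular, $v$ converges in law to $(n+b)/N$.*

### 4.3. The Transition at $K$ of Order $N^2$

We use the standard weight, fix $0<\theta<1$ and let $n\to\infty$. Define

$$
\varphi=1-\theta,\qquad c=\varphi^{1/3},\qquad\tau=c^2-c^3\le\frac4{27},\qquad h=R-c .
$$

Fix $0<\gamma<1/\tau$. We begin with $K=\lceil\gamma N^2\rceil$ and let $J$ be the integer nearest to $(1/K-\tau/N^2)^{-1}$. Then

$$
N^2\Big(\frac1K-\frac1J\Big)=\tau+O(N^{-2}),\qquad\frac JK\to\frac1{1-\gamma\tau}>1 . \tag{20}
$$

All implied constants depend only on $\theta$ and $\gamma$.

Let $H$ be a random positive semidefinite $K\times K$ matrix, $U$ a Haar orthogonal matrix and $X_0$ a standard Gaussian $K\times J$ matrix. We consider

$$
S=\frac1N\,UH^{1/2}X_0X_0^\dagger H^{1/2}U^\dagger . \tag{21}
$$

Then $Ne^\dagger Se\sim(u^\dagger Hu)\chi_J^2$. By Eq. (5), the ensemble is compatible if $y=(J/N)\,u^\dagger Hu$ has the density $f_0$ of $(J/N)\operatorname{Beta}(N/2,(J-N)/2)$.

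We show that one fixed matrix nearly achieves this, namely

$$
H_0=\frac{KN}{Jh}\operatorname{diag}(\underbrace{1,\dots,1}_{n},\,1-c,\,0,\dots,0).
$$

Let $f$ be the density of $y$ for $H=H_0$. Both $f$ and $f_0$ have mean one. Their second moments are

$$
\langle y^2\rangle_f=\frac{1+2(R-2c+c^2)/h^2}{1+2/K},\qquad\langle y^2\rangle_{f_0}=\frac{1+2/N}{1+2/J}.
$$

From $R=N+\varphi$ we get $(R-2c+c^2)/h^2=1/N+\tau/N^2+O(N^{-3})$. By Eq. (20), the two variances are $O(1/N)$ and differ by $O(N^{-3})$.

The decisive property is a pointwise bound, proved in the Appendix: for large $n$,

$$
(1-\varepsilon)f(y)\le f_0(y)\quad\text{for all }y,\qquad 0<\varepsilon=O(N^{-4/3}). \tag{22}
$$

Hence $f_1=(f_0-(1-\varepsilon)f)/\varepsilon$ is a probability density. We choose $H=H_0$ with probability $1-\varepsilon$. Otherwise we choose $H=(N/J)\,y\,\mathbb 1_K$, with $y$ drawn from $f_1$. The ensemble (21) is then exactly compatible.

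Given $H$, the variable $Nv$ has variance $2J\operatorname{tr}H^2/K^2$, whose average is $O(1/N)$. Its conditional mean $J\operatorname{tr}H/K$ equals $N$ in the first case and $Ny$ in the second. The variance of this conditional mean is

$$
N^2\varepsilon\int(y-1)^2f_1(y)\,dy=N^2\big(\operatorname{var}_{f_0}y-(1-\varepsilon)\operatorname{var}_fy\big)=O(N^{-1/3}).
$$

Thus $\Delta(N,K)=O(N^{-1/3})$.

To reach a dimension $K'<K$, we take a uniformly chosen $K'\times K'$ principal submatrix of $S$. It satisfies Eq. (3). Given $S$, its volatility has mean $v$ and variance at most $\sum_k(S_{kk}-1)^2/(KK')$, whose average is $2/(NK')$. Hence $\Delta(N,K')\le\Delta(N,K)+2N/K'$.

**Result 3.** *Let $V=\chi^2_N/N$. Fix $0<\theta<1$ and $0<\gamma<\big[(1-\theta)^{2/3}-(1-\theta)\big]^{-1}$. For $N=n+\theta\to\infty$, uniformly in $K\le\gamma N^2$,*

$$
\Delta(N,K)\le\frac{2N}K+O(N^{-1/3}). \tag{23}
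$$

*Every $\gamma<27/4$ is allowed for all $\theta$.*

In the range $N\ll K\le\gamma N^2$, the ensemble (6) still has $N^2\operatorname{var}v\to\frac23\theta(1-\theta)$, while the minimum tends to zero. For $\theta=0$, the minimum tends to zero by Eq. (7).

### 4.4. The Algebraic Ensemble

We now take $V$ from Eq. (2) with $Y'=A$ and $\nu>2$, and use the standard weight. Either $N$ is an integer and $D$ is arbitrary, or $N$ is real and the distribution is Markovian. The moments $\langle V^p\rangle$ are finite for $0\le p<\nu/2$ and diverge as $p\uparrow\nu/2$.

The determinantal ensemble of Ref. [2] has the representation

$$
S=\frac MN\,X_0Z^{-1/2}DZ^{-1/2}X_0^\dagger . \tag{24}
$$

Here $X_0$ is a standard Gaussian $K\times N'$ matrix, $Z$ is a standard $N'\times N'$ Wishart matrix with $\nu+N'-1$ degrees of freedom, and $N'=N$. For non-integer $N$, we extend Eq. (24) by taking $N'=R$ and $D=\operatorname{diag}(1,\dots,1,b)$. In both cases it is compatible, because $Z^{-1/2}X_0^\dagger e\sim g'/\sqrt{\chi^2_\nu}$.

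Consider first any compatible ensemble, with eigenvalues $s_1\ge s_2\ge\dots$ of $S$. We have $V\sim\sum_is_iu_i^2$. Given $S$, this sum has mean $v$, and it is $v$ times a convex combination of the variables $Ku_i^2$. Applying Jensen's inequality in both ways gives, for $p\ge1$,

$$
c_K(p)\langle V^p\rangle\le\langle v^p\rangle\le\langle V^p\rangle,\qquad c_K(p)=\frac1{\langle(Ku_1^2)^p\rangle}=\frac{\sqrt\pi\,\Gamma(K/2+p)}{K^p\,\Gamma(K/2)\,\Gamma(p+1/2)} . \tag{25}
$$

From $s_1u_1^2\le\sum_is_iu_i^2$, we also have $\langle(s_1/K)^p\rangle\le c_K(p)\langle V^p\rangle$.

For the ensemble (24), we show that the remainder $v-s_1/K$ is negligible. It vanishes if $K=1$ or $N'=1$. Otherwise its square is at most $s_1s_2$. Since $D$ is bounded, this is at most a constant times the sum of the $2\times2$ principal minors of $X_0Z^{-1}X_0^\dagger$.

For a $2\times N'$ matrix $X_2$ of rank two, $(X_2Z^{-1}X_2^\dagger)^{-1}$ is Wishart distributed with $\nu+1$ degrees of freedom and scale matrix $(X_2X_2^\dagger)^{-1}$. Its determinant is distributed as $\chi^2_{\nu+1}\chi^2_\nu/\det X_2X_2^\dagger$ [10, Sec. 3.2]. Each minor therefore has the law of

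$$
\frac{\chi^2_{N'}\,\chi^2_{N'-1}}{\chi^2_{\nu+1}\,\chi^2_\nu},
$$

and a finite moment of order $\nu/4$. Hence the remainder has a finite moment of order $\nu/2$. Minkowski's inequality gives $\langle v^p\rangle^{1/p}\le(c_K(p)\langle V^p\rangle)^{1/p}+O(1)$ as $p\uparrow\nu/2$.

**Result 4.** *Let $Y'=A$ and $\nu>2$. In every dimension and for every compatible ensemble, $\langle v^{\nu/2}\rangle=\infty$ and*

$$
\liminf_{p\uparrow\nu/2}\frac{\langle v^p\rangle}{\langle V^p\rangle}\ge c_K(\nu/2). \tag{26}
$$

*For the ensemble (24), the limit exists and equals $c_K(\nu/2)$.*

In this sense, the determinantal ensemble of Guhr and Schell assigns as little of the power tail to the volatility as is possible.

## 5. Two Formulae for the Analysis of Data

Section 5.1 relates our results to a two-time observable. Section 5.2 gives a test that works at moderate $K$, where Eq. (17) does not apply. We use Gaussian epochs, the standard weight and the scaled squared Mahalanobis distance $q=r^\dagger C^{-1}r/K$.

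### 5.1. Volatility Clustering

Let $q$ and $q'$ belong to two conditionally independent amplitude vectors from the same epoch. Both have conditional mean $v$, so

$$
\operatorname{cov}(q,q')=\operatorname{var}v\ge\frac{\Delta(N,K)}{N^2}. \tag{27}
$$

For large $K$, a one-time distribution with non-integer $N$ thus forces a positive two-time correlation.

### 5.2. A Test with Moments up to Order Six

For $w_i\ge0$ with $\sum_iw_i=1$ and every integer $j\ge1$,

$$
\sum_iw_i^3-\Big(\frac1j+\frac1{j+1}\Big)\sum_iw_i^2+\frac1{j(j+1)}\ge0 .
$$

The argument is due to Bollobás [11]. At fixed $w_1+w_2$, the left hand side is affine in $w_1w_2$. A minimizer with the smallest support therefore has equal non-zero entries, say $1/i$. There the value is $(\frac1i-\frac1j)(\frac1i-\frac1{j+1})\ge0$.

Now consider any ensemble with $v=1$. Let the $w_i$ be the eigenvalues of $S/K$, and let $\pi_k=\langle\sum_iw_i^k\rangle$. These numbers can be measured through $\langle q^2\rangle=1+2\pi_2$ and $\langle q^3\rangle=1+6\pi_2+8\pi_3$. They must satisfy

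$$
\pi_3-\pi_2^2\ge\Big(\frac1j-\pi_2\Big)\Big(\pi_2-\frac1{j+1}\Big),\qquad j=1,2,\dots \tag{28}
$$

The Markovian Gaussian–Gaussian distribution has $q\sim\chi_N^2\chi_K^2/(NK)$. Matching its moments requires

$$
\pi_2=\frac{N+K+2}{NK},\qquad\pi_3-\pi_2^2=\frac{(N+2)(K+2)}{N^2K^2}.
$$

For $K=479$, $N=2.5$ and $j=2$, the left hand side of Eq. (28) is about $0.0015$ and the right hand side about $0.0068$. No ensemble with constant volatility reproduces even the moments up to order six of this distribution.

## 6. Conclusions

We asked which fluctuations of the volatility are forced by the Guhr–Schell distributions. For the Markovian distributions derived from the Gaussian ensemble and $K\gg(N+1)^2$, the answer depends on the fractional part of $N$. At fixed $N$, the optimal ensembles have $n$ modes of full strength and one mode with a Beta distributed strength. This gives a concrete matrix model for a fitted non-integer $N$.

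For large $N$, the obstruction sets in at $K$ of order $N^2$. The power tail of the algebraic ensemble, in contrast, forces a diverging moment of the volatility in every dimension.

Results 1 to 4 take the amplitude distribution as exact, including its tails, and the constants in Eq. (17) are not optimized. We have not determined the precise location of the transition, the crossover as a function of $K/N^2$, or the minimal variance in the algebraic case.

## Appendix. Asymptotic Comparison of the Two Densities

We prove Eq. (22), using the notation of Sec. 4.3. For $H=H_0$, we have $y=(K/h)\,b_1(1-cb_2)$ with independent

$$
b_1\sim\operatorname{Beta}\Big(\frac R2,\frac{K-R}2\Big),\qquad b_2\sim\operatorname{Beta}\Big(\frac12,\frac n2\Big).
$$

Put $p_1=(K-R)/2-1$ and $p_0=(J-N)/2-1$. We write $f$ as an integral over $b_2$ and substitute $1/(1-cb_2)=1+2ct/N$. All powers of $1+2ct/N$ cancel, and we find

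$$
f(y)\propto y^{R/2-1}\Big(1-\frac{hy}K\Big)^{p_1}I(y),\qquad f_0(y)\propto y^{N/2-1}\Big(1-\frac{Ny}J\Big)^{p_0},
$$

where

$$
I(y)=\int_0^\infty\Big(1-\frac{2(1-c)t}N\Big)_+^{n/2-1}\Big(1-\frac{\alpha(y)t}{p_1}\Big)_+^{p_1}\frac{dt}{\sqrt t},\qquad\alpha(y)=\frac{2p_1chy}{N(K-hy)} .
$$

The support of $f$ ends at $K/h$, which is below $J/N$ for large $n$. On this support, $\rho=\ln(f/f_0)$ has the form

$$
\rho(y)=\text{const}+\frac\varphi2\ln y+E(y)+\ln I(y),\qquad E(y)=p_1\ln\Big(1-\frac{hy}K\Big)-p_0\ln\Big(1-\frac{Ny}J\Big).
$$

We write $w=y-1$ and $y_*=1+2/\tau$.

*The range $0<y\le y_*$.* Expanding $E'$ and using Eq. (20) gives, uniformly,

$$
2E'(y)=c-\varphi-\tau w+O(1/N). \tag{A.1}
$$

Moreover, $\alpha=cy+O(1/N)$ and $\alpha'=c+O(1/N)$. We use the elementary bound $0\le e^{-z}-(1-z/p)_+^p\le z^2e^{-z}/p$, valid for $z\ge0$ and $p\ge1$. It shows that the integrand of $I$ and its $y$ derivative differ from $t^{-1/2}e^{-(1+cw)t}$ and its derivative by at most

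$$
O(1/N)\;t^{-1/2}(1+t)^3e^{-(1-c)t/2}.
$$

Hence $2I'/I=-c/(1+cw)+O(1/N)$. With $\varphi=c^3$ and $\tau=c^2-c^3$, the terms combine to

$$
2\rho'(y)=\frac\varphi{1+w}+c-\varphi-\tau w-\frac c{1+cw}+O(1/N)=-\frac{\varphi(1-c)\,w^3}{(1+w)(1+cw)}+O(1/N). \tag{A.2}
$$

Integrating from $y=1$, we obtain with positive constants $c_1$ and $c_2$

$$
\rho(y)-\rho(1)\le-c_1w^4+\frac{c_2|w|}N\le O(N^{-4/3}). \tag{A.3}
$$

*The range $y_*\le y<K/h$.* The function $I$ decreases because $\alpha$ increases. Furthermore,

$$
E''(y)=-\frac{p_1}{(K/h-y)^2}+\frac{p_0}{(J/N-y)^2}<0
$$

for large $n$. To see this, note that $(J/N-y)/(K/h-y)\ge Jh/(KN)$, and that $Jh/(KN)$ and $p_0/p_1$ both tend to $1/(1-\gamma\tau)>1$. By Eq. (A.1), $\varphi/y_*+2E'(y_*)\le c-2+O(1/N)<0$. Thus $\rho$ decreases beyond $y_*$, and $\rho\le\rho(1)+O(N^{-4/3})$ holds on the whole support of $f$.

*Normalization.* For $|w|\le1/2$, Eq. (A.2) gives $\rho(y)-\rho(1)\ge-c_3(w^4+|w|/N)$. We may take $c_3\ge16$, so that $1-c_3w^4\le0$ for $|w|\ge1/2$. Since $f$ integrates to one,

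$$
e^{-\rho(1)}\ge\int_{|w|\le1/2}f_0(y)\,e^{\rho(y)-\rho(1)}\,dy\ge1-c_3\Big\langle w^4+\frac{|w|}N\Big\rangle_{f_0}.
$$

Under $f_0$, we have $y\,\chi_J^2/J\sim\chi_N^2/N$. Jensen's inequality therefore gives $\langle|w|^k\rangle_{f_0}\le\langle|\chi_N^2/N-1|^k\rangle=O(N^{-k/2})$ for $k=1,4$. It follows that $\rho(1)\le O(N^{-3/2})$. Hence $\rho\le O(N^{-4/3})$ on the support of $f$, which is Eq. (22).
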